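\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\be}{\bm{e}}
\newcommand{\bc}{\bm{c}}
\newcommand{\hc}{\hat{\bm{c}}}

\begin{document}
\title{\bf A Short Proof of Modularity Consistency in Dynamic and Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modularity maximization can be used to find communities that persist in a time-varying network with several types of nodes. Zhang, Zhang and Dai (2022) stated a consistency theorem for this method under a sparse, temporally correlated stochastic block model. In this paper, we give a short and elementary proof of that theorem with corrected hypotheses. A correction is unavoidable, as we show by counterexamples that the printed statement is false. The proof controls all community labels at once through a single norm, and then bounds the misclassification rate by sampling two nodes of each type from each community. It also gives a rate of convergence and does not require the number of communities to be known.
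\end{abstract}

\section{Introduction}

Community detection seeks a partition of a network into well-connected groups, and a common way to find one is to maximize the modularity of \citet{ng}. Its consistency under block models was studied by \citet{bc} and \citet{zlz}; see also \citet{corr} and the survey of \citet{ms}. The theory was carried over to time-varying networks by \citet{zcao} and to networks with several node types by \citet{zchen}.

Many networks have both features. For these, Theorem 1 of \citet{zzd}, hereafter ZZD, asserts that the modularity maximizer is consistent under an assortativity condition once $nS\rho\to\infty$. Here $n$ is the number of nodes, $S$ is the number of snapshots and $\rho$ is the sparsity parameter. Their argument, the only one we know for this model, follows \citet{zlz}. It applies Bernstein's inequality to block counts, maximizes a function of confusion matrices, imports a uniqueness lemma from \citet{bc}, and concludes by continuity. For a single homogeneous network, \citet{ogp} recently treated near-maximizers in the balanced model, again by optimizing over confusion matrices. \citet{jan} proved that the maximum modularity is continuous in the cut distance at graphons of positive density, by reducing to a bounded number of communities.

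In this paper, we give a proof that consists of three short lemmas. First, the modularity of every label is Lipschitz in one norm on sequences of matrices. Second, the noise is small in that norm. Third, a label with nearly optimal population modularity is likely to be correct on a small random sample, and hence is correct on most nodes. No confusion matrices, uniqueness lemma or compactness argument are needed, and the only probabilistic inequalities we quote are those of Jensen, Markov and Chebyshev. The proof also accounts for the temporal correlation, whereas the concentration step of ZZD treats the snapshots as independent.

\emph{The statement printed in ZZD is false, so we do not prove it verbatim.} We make three corrections and give a counterexample for each. The community signal must connect the node types. The assortativity condition must weight each snapshot by its density and hold with a margin. Finally, we need $n^2\rho\to\infty$, which follows from $nS\rho\to\infty$ whenever $S=O(n)$.

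Several ingredients are borrowed. The plan of combining an $\ell_\infty\to\ell_1$ deviation bound with a count of wrongly grouped pairs is that of \citet{gv}. In place of their use of Grothendieck's inequality, we give the communities random signs, which is the random merging device of \citet{dt}. The concentration step combines an exponential supermartingale as in \citet{fr} with the usual bound on an expected maximum \citep[Section 2.5]{blm}. The sampling step is related to random pivoting in correlation clustering \citep{acn}.

Section \ref{sec:mod} recalls the modularity function, and Section \ref{sec:con} states the model and the theorem. Section \ref{sec:ex} contains the counterexamples, and Section \ref{sec:dis} discusses what is left open. The complete proof is in the supplement that follows the references.

\section{Community Detection with Modularity}\label{sec:mod}
\subsection{Notation}

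Let $[m]=\{1,\ldots,m\}$ and adopt the convention $0/0=0$. The node set $[n]$ is divided into types $V^{[1]},\ldots,V^{[L]}$ of sizes $n_1,\ldots,n_L$. At times $t_1,\ldots,t_S$ we observe simple undirected graphs with adjacency matrices $A(t_s)$. The \emph{block} $A^{[l_1l_2]}(t_s)$ has rows in $V^{[l_1]}$ and columns in $V^{[l_2]}$. Its row sums are $d_i^{[l_1l_2]}(t_s)$ and the sum of all its entries is $m^{[l_1l_2]}(t_s)$.

A \emph{label} is any $\be\in\mathbb{N}^n$. Its error relative to the true label $\bc\in[K]^n$ is
$$
\err(\be)=\min_{\sigma}\frac1n\sum_{i=1}^n 1\{e_i\ne\sigma(c_i)\},
$$
where $\sigma:[K]\to\mathbb{N}$ is injective. For $\be\in[K]^n$, this is the usual misclassification rate up to permutation. An estimator is \emph{consistent} if its error tends to zero in probability. We say that $\be$ \emph{misjudges} the pair $(i,j)$ if $1(e_i=e_j)\neq1(c_i=c_j)$.

\subsection{Modularity function}

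The criterion of ZZD compares each block of each snapshot with its own null model:
\begin{gather*}
M^{[l_1l_2]}_{ij}(t_s)=A^{[l_1l_2]}_{ij}(t_s)-\frac{d_i^{[l_1l_2]}(t_s)\,d_j^{[l_2l_1]}(t_s)}{m^{[l_1l_2]}(t_s)},\\
Q(\be)=\frac1{L^2}\sum_{l_1,l_2}\frac{\sum_s\sum_{i,j}M^{[l_1l_2]}_{ij}(t_s)\,1(e_i=e_j)}{\sum_s m^{[l_1l_2]}(t_s)}.
\end{gather*}
The estimator $\hc$ maximizes $Q$, either over $[K]^n$ or over all labels. Everything below applies to both versions.

\section{Consistency}\label{sec:con}

We use the model of ZZD, in which $L$ and $K\ge2$ are fixed and $\min_l n_l/n$ stays bounded away from zero.

\medskip\noindent
\textbf{Dynamic Heterogeneous Stochastic Block Model (DHSBM)}
\begin{enumerate}
\item The $c_i$ are independent. A node of type $l$ is in community $a$ with a fixed probability $\pi_a^{[l]}>0$.
\item For distinct $i\in V^{[l_1]}$ and $j\in V^{[l_2]}$, the edge probability is $P_{ij}(t_s)=\rho\,\theta^{[l_1l_2]}_{c_ic_j}(t_s)$, where $\rho=\rho_{n,S}\in(0,1]$ and $\theta_{ab}^{[l_1l_2]}=\theta_{ba}^{[l_2l_1]}$. Also, $P_{ii}(t_s)=0$.
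\item Given $\bc$, different node pairs evolve independently, starting from $A_{ij}(t_1)\sim\text{Bernoulli}(P_{ij}(t_1))$. For $s\ge2$, given the past, $A_{ij}(t_s)$ copies $A_{ij}(t_{s-1})$ with probability $\alpha$. Otherwise it is a fresh Bernoulli variable with mean $\{P_{ij}(t_s)-\alpha P_{ij}(t_{s-1})\}/(1-\alpha)$, assumed to lie in $[0,1]$. The constant $\alpha\in[0,1)$ may depend on the block.
\end{enumerate}

For each block, with the superscript $[l_1l_2]$ suppressed, define
$$
\omega(t_s)=\sum_{a,b}\pi_a^{[l_1]}\pi_b^{[l_2]}\theta_{ab}(t_s),\qquad
T_{ab}(t_s)=\frac{\pi_a^{[l_1]}\pi_b^{[l_2]}\theta_{ab}(t_s)}{\omega(t_s)},\qquad
W_{ab}=T_{ab}-T_{a\cdot}T_{\cdot b},
$$
where a dot denotes summation.\footnote{ZZD print $T_{b\cdot}$ in place of the column sum $T_{\cdot b}$ that the null model produces. The two agree when $T$ is symmetric, as it is in all our counterexamples.} We make explicit that $\rho$ carries the sparsity: each block is either absent, meaning $\omega\equiv0$, or has $S^{-1}\sum_s\omega(t_s)$ bounded away from zero. The claim in ZZD is that $\hc$ is consistent if $nS\rho\to\infty$ and
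\begin{equation}\label{old}
\sum_s\sum_{l_1,l_2}W^{[l_1l_2]}_{aa}(t_s)>0>\sum_s\sum_{l_1,l_2}W^{[l_1l_2]}_{ab}(t_s)\qquad\text{for all }a\ne b.
\end{equation}

To state the corrected result, let the \emph{class} $C_u$, $u=(l,a)$, consist of the type-$l$ nodes in community $a$. We work on the event that no class is empty, whose probability tends to one as $n\to\infty$. For $u=(l_1,a)$ and $v=(l_2,b)$, let $p_{uv}(\be)$ be the fraction of pairs $(i,j)\in C_u\times C_v$ with $e_i=e_j$. The population modularity is
$$
q(\be)=\frac1{L^2}\sum_{u,v}\bar W_{uv}\,p_{uv}(\be),\qquad\text{where}\quad
\bar W_{uv}=\bar W_{ab}^{[l_1l_2]}=\frac{\sum_s\omega^{[l_1l_2]}(t_s)W_{ab}^{[l_1l_2]}(t_s)}{\sum_s\omega^{[l_1l_2]}(t_s)}.
$$
Put $G_{uv}=\bar W_{uv}$ if $a=b$ and $G_{uv}=-\bar W_{uv}$ if $a\ne b$. Then $G$ is symmetric, and $\beta=\sum_{u,v}\max(-G_{uv},0)$ is the total size of the disassortative entries of $\bar W$. Given a margin $\gamma>0$, call $\bar W_{uv}$ \emph{strong} if $G_{uv}\ge\gamma+2\beta$. We replace \eqref{old} by two conditions.
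\begin{enumerate}
\item[(C1)] For all $a,b\in[K]$, equal or not, $\bar W^{[l_1l_2]}_{ab}$ is strong for some $l_1,l_2$.
\item[(C2)] For each $a\in[K]$, the graph on $[L]$ that joins $l_1\neq l_2$ when $\bar W^{[l_1l_2]}_{aa}$ is strong is connected.
\end{enumerate}

\begin{thm}\label{main}
Under the {\rm DHSBM}, suppose that $nS\rho\to\infty$ and $n^2\rho\to\infty$, and let $r=(nS\rho)^{-1/2}+(n^2\rho)^{-1/2}+n^{-1/2}$. Then
\begin{equation}\label{unif}
\max_{\be}|Q(\be)-q(\be)|=O_P(r).
\end{equation}
If {\rm (C1)} and {\rm (C2)} also hold, then every estimator with $Q(\hc)\ge Q(\bc)$, and in particular the modularity maximizer, satisfies
$$
\err(\hc)=O_P(r/\gamma).
$$
Thus $\hc$ is consistent if $\gamma$ is fixed or, more generally, if $\gamma/r\to\infty$.
\end{thm}

When $\beta=0$, condition (C1) is \eqref{old} with density weights and a margin. When $L=1$, condition (C2) is void, and the hypothesis is just $\bar W_{aa}\ge\gamma$ and $\bar W_{ab}\le-\gamma$ for $a\ne b$. The main inequality in the proof of ZZD is applied term by term, so it uses the signs of $\bar W$ in every block and not only the sums in \eqref{old}. Our conditions also allow some blocks to be mildly disassortative. Blocks may be absent or uninformative as well, as in the first simulation setting of ZZD, where only the edges between the two types carry a signal. The average degree of a snapshot may tend to zero.

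\medskip\noindent
\textbf{Remark 1 (sharpness).} Suppose $\beta=0$ and no $\gamma>0$ satisfies (C1) and (C2). Then merging two communities, or splitting one, leaves $q$ unchanged, so $q$ does not identify $\bc$.

Beyond these conditions, \eqref{unif} shows that the maximizer of $Q$ always maximizes $q$ up to $o_P(1)$. Hence it is consistent whenever, for each $\epsilon>0$, the gap $q(\bc)-q(\be)$ is bounded away from zero over the competing labels with $\err(\be)\ge\epsilon$. Conversely, all classes have size of order $n$, so $|q(\be)-q(\bc)|\le O_P(1)\err(\be)$ uniformly in $\be$. The maximizer is therefore inconsistent whenever a competing label exceeds $q(\bc)$ by a fixed amount.

\medskip\noindent
\textbf{Remark 2 (sparser snapshots).} The condition $n^2\rho\to\infty$ comes from fitting a null model to each snapshot. Suppose that $Q$ is computed instead from the single weighted network $\sum_sA(t_s)$, and that $\bar W$ is replaced by the $W$ of the time-averaged $\theta$. Then Theorem \ref{main} holds whenever $n\to\infty$ and $nS\rho\to\infty$, with $r=(nS\rho)^{-1/2}+n^{-1/2}$; see Section \ref{sec:pool}. This agrees with the finding of \citet{pc} that sharing degrees across layers helps in sparse networks.

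\section{Counterexamples}\label{sec:ex}

Every model in this section satisfies \eqref{old} and $nS\rho\to\infty$, yet $\hc$ is inconsistent. We take $K=2$, $\bm\pi^{[l]}=(1/2,1/2)$ and $\alpha=0$. Write $\Theta=[x,y]$ for a block with $\theta_{11}=\theta_{22}=x$ and $\theta_{12}=\theta_{21}=y$. Such a block has
$$
\omega=\frac{x+y}2,\qquad W_{11}=W_{22}=-W_{12}=-W_{21}=\frac{x-y}{4(x+y)}.
$$

\subsection{Setting 1: summing over node types}

Let $L=2$, $n_1=n_2$, $S=1$ and $\rho=1/4$. Take $\Theta^{[11]}=[2,1]$ and let all other blocks be $[1,1]$. The sums in \eqref{old} are $\pm1/12$. If $i$ has type 2 and $j\ne i$, then $c_i$ is independent of the network and $c_j$ jointly, so any estimator misjudges $(i,j)$ with probability $1/2$. The fraction of misjudged pairs is at most $2\err(\hc)$, and hence $\E\err(\hc)\ge1/8-o(1)$. No estimator is consistent. Among the hypotheses of Theorem \ref{main}, only (C2) fails.

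\subsection{Setting 2: summing over time}

Let $L=1$, $S=2$, $\rho=1/10$, $\Theta(t_1)=[3,1]$ and $\Theta(t_2)=[4,8]$. Condition \eqref{old} holds because $1/8-1/12>0$. However, the weights $\omega$ are 2 and 6, so $\bar W_{11}=-1/32$ and $q(\bc)=-1/16$. The constant label has $q=0$, and $\hc$ is inconsistent by Remark 1.

Some margin is also needed. Let $L=1$, $S=n$ and $\rho=n^{-3/2}$, with $\Theta(t_1)=[2,1]$ and $\Theta(t_s)=[1,1]$ for $s>1$. All entries of $\bar W$ have the assortative sign, but they are of order $1/S$. Changing one $c_i$ alters the conditional law of the data by at most $n\rho\to0$ in total variation. Any estimator thus misjudges each pair of distinct nodes with probability at least $1/2-o(1)$.

\subsection{Setting 3: nearly empty snapshots}

Let $L=1$, $\Theta(t_s)=[2,1]$ for all $s$, $\rho=1/(8n^2)$ and $S=n^9$. Here (C1) and (C2) hold with $\gamma=1/12$. Fix a snapshot and $i\ne j$. The only edge shared by $d_i$ and $d_j$ is $\{i,j\}$, so $\E(d_id_j\mid\bc)\le P_{ij}+(2n\rho)^2$. Since $m\ge2$ in a nonempty snapshot,
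$$
\E(M_{ij}\mid\bc)\ge P_{ij}-\tfrac12\E(d_id_j\mid\bc)\ge\rho/2-2n^2\rho^2=\rho/4.
$$
The snapshots are independent given $\bc$, and $|M_{ij}|\le n$. By Chebyshev's inequality and a union bound, $\sum_sM_{ij}(t_s)>0$ for all $i\ne j$, except with probability at most $16n^4/(S\rho^2)=1024n^8/S\to0$. On this event $\hc$ puts all nodes in one community, so its error tends to $1/2$.

A constant factor can be moved between $\rho$ and $\Theta$, so no constant lower bound on $n^2\rho$ can replace $n^2\rho\to\infty$. The same calculation refutes the claim for fixed $n\ge2$ and $S\to\infty$, since $\bc$ is nonconstant with probability at least $1/2$.

\section{Discussion}\label{sec:dis}

Theorem \ref{main} and Remark 1 leave two cases undecided. One is a tie or near-tie in $q$ between $\bc$ and a distant label. The other is bounded $n^2\rho$, where consistency fails in general but may hold for particular parameters. We do not claim that the rate $r/\gamma$ is optimal. The theorem covers the output of a heuristic such as the \texttt{DHNet} algorithm of ZZD whenever that output scores at least $Q(\bc)$, but we do not show that it does.

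\newpage
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proof of Theorem 1}

Fix a block $[l_1l_2]$. For a sequence $X=(X_1,\ldots,X_S)$ of matrices indexed by $V^{[l_1]}\times V^{[l_2]}$, define
$$
|X|=\sum_{s,i,j}|X_{s,ij}|,\qquad \|X\|=\max_{x,y}\sum_s|x^\top X_s\,y|\le|X|,
$$
where $x$ and $y$ range over vectors with entries $\pm1$. For nonnegative $X$, put
$$
F_{\be}(X)=\sum_{s,i,j}\Big(X_s-\frac{X_s\bm1\bm1^\top X_s}{\bm1^\top X_s\bm1}\Big)_{ij}1(e_i=e_j),\qquad Q_{\be}(X)=\frac{F_{\be}(X)}{|X|}.
$$
As $F_{\be}(X)$ is a difference of two numbers in $[0,|X|]$, we have $|Q_{\be}(X)|\le1$. Let $A=(A_s)$ and $P=(P_s)$ be the sequences of adjacency and probability matrices of the block. The block contributes $Q_{\be}(A)$ to $L^2Q(\be)$.

\begin{lemma}\label{lip}
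For nonnegative $X$ and $Y\ne0$, every label satisfies
$$|Q_{\be}(X)-Q_{\be}(Y)|\le5\|X-Y\|/|Y|.$$
\end{lemma}

\begin{proof}
Give each community of $\be$ an independent uniform sign, and let $x$ and $y$ list the signs of the row nodes and the column nodes. Then $\E x_iy_j=1(e_i=e_j)$, so
$$
F_{\be}(X)=\E\sum_s\Big\{x^\top X_sy-\frac{(x^\top X_s\bm1)(\bm1^\top X_sy)}{\bm1^\top X_s\bm1}\Big\}.
$$
On the convex cone $\{|z_1|,|z_2|\le z_3\}$, the function $z_1z_2/z_3$ is continuous, and away from the origin its partial derivatives lie in $[-1,1]$. Replacing $X_s$ by $Y_s$ therefore changes the term in braces by at most the sum of the absolute changes in its four bilinear forms. Summing over $s$ gives $|F_{\be}(X)-F_{\be}(Y)|\le4\|X-Y\|$. To finish, use $\big||Y|-|X|\big|\le\|X-Y\|$ in the identity
\[
|Y|\{Q_{\be}(X)-Q_{\be}(Y)\}=F_{\be}(X)-F_{\be}(Y)+Q_{\be}(X)(|Y|-|X|).\qedhere
\]
\end{proof}

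\begin{lemma}\label{noise}
Given $\bc$, we have $(1-\alpha)\,\E\|A-P\|\le4\sqrt{(2n+S)|P|}$.
\end{lemma}

\begin{proof}
Since $\E\|A-P\|\le2|P|$, we may assume that $|P|\ge2n+S$. Let $R_s=\E(A_s\mid A_1,\ldots,A_{s-1})$, so that $\E|R|=|P|$. The model gives $R_1=P_1$ and $R_s=P_s+\alpha(A_{s-1}-P_{s-1})$, whence $A_k-P_k=\sum_{s\le k}\alpha^{k-s}(A_s-R_s)$. Thus $(1-\alpha)\|A-P\|$ is the maximum, over at most $2^{2n+S}$ choices of sign vectors $x,y,\eta$, of
$$
Z=(1-\alpha)\sum_k\eta_k\,x^\top(A_k-P_k)y=\sum_{s,f}h_{s,f}(A_{s,f}-R_{s,f}).
$$
Here $f$ runs over the unordered pairs of distinct nodes in the block. The coefficients are nonrandom, and $|h_{s,f}|\le2$ because a pair occupies at most two entries and $(1-\alpha)\sum_{k\ge s}\alpha^{k-s}\le1$.

A Bernoulli variable $\xi$ with mean $p$ has $\E e^{z(\xi-p)}\le e^{p(e^z-1-z)}\le e^{pz^2}$ for $|z|\le1$. Given the past, the edges at time $t_s$ are independent with means $R_{s,f}$. Conditioning successively on the past therefore yields
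$$
\E\exp(\lambda Z-4\lambda^2|R|)\le1\qquad\text{for }0<\lambda\le1/2.
$$
The term $|R|$ does not depend on the signs. Summing over the signs and applying Jensen's inequality, we get
$$
\lambda\,\E\max Z-4\lambda^2|P|\le\log2^{2n+S}\le2n+S.
$$
Now take $\lambda=\frac12\sqrt{(2n+S)/|P|}$.
\end{proof}

The last lemma concerns all blocks together.

\begin{lemma}\label{gap}
Under {\rm (C1)} and {\rm (C2)}, every label satisfies $\err(\be)\le2L^2\{q(\bc)-q(\be)\}/\gamma$.
\end{lemma}

\begin{proof}
Draw two nodes from each class, uniformly and independently. Let $\delta$ be the probability that $\be$ misjudges some pair of draws. A given pair of draws from $C_u$ and $C_v$ is misjudged with probability $D_{uv}=|p_{uv}(\be)-p_{uv}(\bc)|$, so $D_{uv}\le\delta$.

Suppose that no pair belonging to a strong entry is misjudged. Then $\be$ is constant on the draws from each community, by (C2) if $L\ge2$ and by (C1) if $L=1$. By (C1), these $K$ constants are distinct, so no pair at all is misjudged. There are four pairs of draws for each $\{u,v\}$ with $u\ne v$, and one for $u=v$. A union bound thus gives $\delta\le2\sum_{\text{strong}}D_{uv}$, where the sum is over ordered $(u,v)$. Hence
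$$
L^2\{q(\bc)-q(\be)\}=\sum_{u,v}G_{uv}D_{uv}\ge(\gamma+2\beta)\frac\delta2-\beta\delta=\frac{\gamma\delta}2.
$$

It remains to show that $\err(\be)\le\delta$, and we may assume $\delta<1$. Fix the first draws so that the conditional probability of a misjudged pair is at most $\delta$. No two first draws are then misjudged, so $\be$ gives those from community $a$ a common value $\sigma(a)$, with $\sigma$ injective. A second draw $j$ with $e_j\ne\sigma(c_j)$ forms a misjudged pair with the first draw of its class. Such nodes therefore make up at most a fraction $\delta$ of each class.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
An absent block contributes zero to both $Q$ and $q$. Fix any other block and let $N_u$ be the size of $C_u$. For $i\in C_u$ and $j\in C_v$, where $u=(l_1,a)$ and $v=(l_2,b)$, set
$$
Y_{s,ij}=\rho\,\theta_{ab}(t_s)\,\frac{n_{l_1}\pi_a^{[l_1]}}{N_u}\,\frac{n_{l_2}\pi_b^{[l_2]}}{N_v}
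=n_{l_1}n_{l_2}\rho\,\omega(t_s)\frac{T_{ab}(t_s)}{N_uN_v}.
$$
Subtracting the null term from $Y_s$ replaces $T_{ab}$ by $W_{ab}$ in the last expression. Hence $Q_{\be}(Y)=\sum_{a,b}\bar W_{uv}\,p_{uv}(\be)$, which is the contribution of the block to $L^2q(\be)$. Also, $|Y|=n_{l_1}n_{l_2}\rho\sum_s\omega(t_s)$ is at least a constant multiple of $n^2S\rho$.

By Chebyshev's inequality, $N_{(l,a)}/(n_l\pi_a^{[l]})=1+O_P(n^{-1/2})$ for each of the $LK$ classes. So $P_{s,ij}=\{1+O_P(n^{-1/2})\}Y_{s,ij}$ uniformly over $s$ and $i\ne j$, while the entries with $i=j$ hold at most a fraction $\max_u1/N_u$ of $|Y|$. Thus $|P-Y|=O_P(n^{-1/2})|Y|$. Lemmas \ref{lip} and \ref{noise}, with Markov's inequality, now give
$$
\max_{\be}|Q_{\be}(A)-Q_{\be}(Y)|\le5\,\frac{\|A-P\|+|P-Y|}{|Y|}
=O_P\left(\sqrt{\frac{n+S}{n^2S\rho}}+\frac1{\sqrt n}\right)=O_P(r).
$$
Averaging over the blocks proves \eqref{unif}. If $Q(\hc)\ge Q(\bc)$, then $q(\bc)-q(\hc)\le2\max_{\be}|Q(\be)-q(\be)|$, and Lemma \ref{gap} gives $\err(\hc)=O_P(r/\gamma)$.
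\end{proof}

\section{Proof of Remark 2}\label{sec:pool}

Apply Lemma \ref{lip} to the single matrices $\sum_sA_s$ and $\sum_sY_s$. The second is $S$ times the matrix $Y_s$ built from the time-averaged $\theta$, so it yields the stated population modularity. To bound $\|\sum_s(A_s-P_s)\|$, the proof of Lemma \ref{noise} needs only $\eta=(1,\ldots,1)$, and $2n+S$ becomes $2n$. This removes the term $(n^2\rho)^{-1/2}$ from $r$. The rest of the proof is unchanged. \qed

\end{document}
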